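# How Accurate Can Posterior Matching Be? Sharp Exponents and a Tail Threshold for Convergence in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior matching is a form of approximate Bayesian computation (ABC) that keeps a simulation when the posterior it induces lies within $\epsilon$ of the observed posterior. Lu and Wong (2025) proved that its oracle version converges weakly under their Marginally-augmented Sliced Wasserstein distance $\mathsf{MSW}_p$. We determine how far this can be strengthened for the untrimmed distance with $1\le p\le 2$ and parameters in $[0,1]^d$. We consider positive priors and likelihoods that are $C^\beta$ in the parameter, with maximal score $L$ satisfying $\mathbb E\exp(cL^q)<\infty$ for some $c>0$. Convergence in total variation at almost every observation holds for all such models if and only if
$$q\ \ge\ \frac{2d}{2\beta+d+1}\Big(1+\frac{d-1}{p}\Big).$$
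Below this threshold, for any $\eta>0$, we construct a model with one real observation whose error is at least $1-\eta$ at every small tolerance, for a fraction $1-\eta$ of observations. Ordinary rejection ABC converges in the same model. We also find the worst-case exponents of the total-variation error, the Wasserstein error and the logarithm of the simulation cost. The upper bounds allow any data dimension, and the examples attain them up to logarithmic factors.

**Keywords:** approximate Bayesian computation; posterior matching; sliced Wasserstein distance; total variation; lower bounds

## 1 Introduction

Many scientific models are easy to simulate and hard to evaluate. ABC handles them by drawing parameter–data pairs and keeping the parameters whose data resemble the observation. Raw data sets seldom resemble each other in high dimension, while low-dimensional summaries lose information. Posterior matching aims to avoid both problems by calling two data sets similar when their posteriors are similar. The Adaptive Bayesian Inference (ABI) method of Lu and Wong (2025) implements this idea with the $\mathsf{MSW}_p$ distance. Their Theorem 3.5 shows that the oracle ABI posterior converges weakly as the tolerance vanishes.

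More is known for ordinary rejection ABC. For Euclidean data with a density, the Lebesgue differentiation theorem gives convergence in total variation at almost every observation. One might expect the same of ABI: it averages posteriors produced by the model, and in a regular model rough posteriors are rare. However, acceptance is also rare, and conditioning on it can favor exceptional data sets.

This leaves two questions. When does posterior matching converge in total variation? What accuracy does a tolerance $\epsilon$ guarantee, and at what cost?

**Contributions.** We answer both in the worst case, for the untrimmed oracle rule with $1\le p\le2$ and the model class of Section 1.2. First, we bound the error and the acceptance probability at almost every observation, with exponents that do not depend on the data dimension. Second, we construct models that attain these exponents at all small tolerances, with probability arbitrarily close to one. Together these results give an exact threshold on the tails of the score, including the boundary case. Third, we show that the threshold disappears, for convergence in probability, if one accepts on a cell of a fixed partition in place of a ball centered at the observation.

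**Notation.** Throughout, $\Omega=[0,1]^d$ with $d\ge1$, $p\in[1,2]$, $\lambda\in(0,1)$, and $\beta\ge1$ is an integer. We identify measures with their densities, extended by zero outside $\Omega$, and put $\mathrm{TV}(g,g')=\frac12\|g-g'\|_1$. Let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. Let $\ell_\varphi$ be the density of $\varphi\cdot\theta$ for $\theta$ uniform on $\Omega$. It is log-concave and bounded uniformly in $\varphi$. For a function $u$ on $\Omega$ with integral zero, write
$$F_u(\varphi,t)=\int_{\varphi\cdot\theta\le t}u(\theta)\,d\theta,\qquad \|F_u\|_p^p=\iint|F_u|^p\,dt\,d\sigma .$$
Constants $c,C>0$ may change between lines and never depend on the tolerance.

### 1.1 Posterior Matching

The sliced and marginally-augmented sliced Wasserstein distances are
$$SW_p^p(g,g')=\int W_p^p(\varphi_\#g,\varphi_\#g')\,d\sigma(\varphi),$$
$$\mathsf{MSW}_p(g,g')=\frac\lambda d\sum_{l=1}^dW_p\big((e_l)_\#g,(e_l)_\#g'\big)+(1-\lambda)SW_p(g,g').$$
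We abbreviate the metric $\mathsf{MSW}_p$ to $\mathsf D$. Let $P_X$ be the prior predictive law, $g_x$ the posterior given $x$, and $g^*=g_{x^*}$ the posterior given the observation. The acceptance region and the oracle ABI posterior are
$$A_\epsilon=\{x:\mathsf D(g_x,g^*)\le\epsilon\},\qquad g^{(\epsilon)}=\mathbb E[g_X\mid X\in A_\epsilon].$$
Rejection sampling uses $1/P_X(A_\epsilon)$ simulations per accepted draw, on average.

### 1.2 The Model Class

**Definition 1.1.** For $0<q<\infty$, a model on a standard Borel data space belongs to $\mathcal M(\beta,q)$ if the following hold.

1. The prior density $\pi$ and the jointly measurable likelihood $f(x\mid\theta)$ are positive. Both $\pi$ and $f(x\mid\cdot)$, for every $x$, lie in $C^\beta(\Omega)$.
2. The maximal score $L(x)=\max_\theta|\nabla_\theta\log f(x\mid\theta)|$ satisfies $\mathbb E\exp(cL(X)^q)<\infty$ for some $c>0$, where $X\sim P_X$.

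Thus $q=2$ means that the maximal score is sub-Gaussian. Our results involve the exponents
$$a=\frac{2d}{2\beta+d+1},\qquad s=1+\frac{d-1}p,\qquad \kappa=as,$$
$$\nu=\frac{(1-\kappa/q)_+}{1+s},\qquad \nu_W=\nu+\frac{1-\nu}s .$$

### 1.3 Article Structure and Related Literature

**Related Works.** Barber et al. (2015) and Biau et al. (2015) give rates for ABC with finite-dimensional summaries. Forbes et al. (2022) proposed discrepancies between surrogate posteriors and gave conditions, involving continuity in the data, for convergence in total variation. Bansal et al. (2026) study the information a summary must carry to reproduce posteriors. To our knowledge, matching upper and lower rates for the ABI posterior have not been obtained before.

The best general rate comes from comparison inequalities. Carlier et al. (2025) proved that $W_1\lesssim SW_1^{1/d}$ has the optimal exponent. Zighem (2026) found the optimal exponents for all orders. For $d\ge2$ these give a $W_1$ error of order $\epsilon^{1/(2+(d-2)/p)}$, and no bound in total variation. On $\mathcal M(\beta,q)$ our exponent $\nu_W$ is strictly larger, unless $p=1$ and $q\le\kappa$. In that case our example shows that averaging over the accepted posteriors does not improve the exponent.

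Several of our ideas have earlier sources. Rare points that dominate small balls underlie counterexamples to the density theorem (Preiss, 1979, 1981; Preiss et al., 2021) and to nearest-neighbor consistency (Cérou and Guyader, 2006). We call such points *hubs*, following Radovanović et al. (2010). In those counterexamples the function being averaged can be chosen freely. Here the object being averaged is the point of the metric space itself, and both the metric and the regularity of the model are prescribed. The link between slicing and negative Sobolev norms, and the weak visibility of plane waves, come from tomography (Natterer, 1986; see also Park and Slepčev, 2023). Our covering bound uses the stratified-sampling estimate of discrepancy theory (Matoušek, 1999).

**Organization of the Paper.** Section 2 builds the example, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

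## 2 A Model That Misleads Posterior Matching

Fix $q>0$ and $\eta\in(0,1)$. The construction has three steps.

**Step 1.** Arrange the typical posteriors on a rapidly branching tree, so that each is closer to an ancestor than to the posteriors on that ancestor's other branches.

**Step 2.** Turn each node into a hub by adding an oscillation that $\mathsf D$ barely detects.

**Step 3.** Give the hubs tiny total probability, while making each hub much more likely than any one branch below it.

### 2.1 A Tree of Smooth Posteriors

Fix a nonzero $b_0\in C_c^\infty((0,1)^d)$ and put $b=\partial_1\cdots\partial_db_0$. Let $h_j=\rho^j$, where $\rho\in(0,1)$ is chosen in Lemma 2.1. For $h_j\le1/2$, pack $\lfloor1/(2h_j)\rfloor^d$ cubes $z+[0,h_j]^d$ into $[\frac14,\frac34]^d$, and define
$$U_j(\theta)=j^{-2}h_j^\beta\sum_z\xi_{j,z}\,b\Big(\frac{\theta-z}{h_j}\Big),$$
where the $\xi_{j,z}$ are independent and uniform on $[-1,1]$. Let $\lambda'=1-\lambda$ if $d\ge2$ and $\lambda'=1$ if $d=1$. Set
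$$\|u\|_\circ=\lambda'\Big(\iint|F_u|^p\ell_\varphi^{1-p}\,dt\,d\sigma\Big)^{1/p},\qquad r_j=\Big(\mathbb E\Big\|\sum_{i\ge j}U_i\Big\|_\circ^p\Big)^{1/p},\qquad m_j=\frac{h_j^{-d}}j .$$

Take a tree whose root has a large depth $J$ and whose nodes of depth $j$ have $\lceil e^{m_j}\rceil$ children. Let $M_j$ be the number of nodes of depth $j$. Attach an independent copy of $U_j$ to each edge from depth $j$ to depth $j+1$. For a node $v$ or an infinite path $\omega$, let $g_v$ or $g_\omega$ be one plus the sum of the functions on its edges from the root. Every such sum has integral zero and $C^\beta$ norm at most $C/J$.

**Lemma 2.1 (Geometry of the Tree).** One can choose $\rho$ so that, for all large $j$,
$$r_j\asymp j^{-2}h_j^{d/a},\qquad 0.99\,r_j\le r_{j+1}\le r_j. \tag{2.1}$$
For every large $J$, some realization of the tree satisfies, for all $j\ge J$,
$$\mathsf D(g_\omega,g_v)\le1.02\,r_j\quad\text{if $v$ is the node of depth $j$ on $\omega$}, \tag{2.2}$$
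$$\mathsf D(g_\omega,g_{\omega'})\ge1.13\,r_j\quad\text{if the last common node of $\omega,\omega'$ has depth $j$}. \tag{2.3}$$

We use such a realization. By (2.1), there is an integer $K_0\ge1$ such that $r_l>11r_j$ whenever $J\le l<j-K_0$. Choose an integer $K_1$ with $\rho^{-dK_1}\ge2K_0+3$. Neither integer depends on $J$ or $\eta$.

### 2.2 Hubs

Put $\zeta=\eta/(24(d+K_0+K_1+1))$ and $\Sigma(\theta)=\theta_1+\dots+\theta_d$. Choose a smooth $1$-periodic function $\Phi$ of mean zero such that
$$\Phi^{(d)}(t)\ge-(1-\eta/3),\quad\text{with equality when }\operatorname{dist}(t,\mathbb Z)\ge\zeta .$$
To obtain it, add to the constant $-(1-\eta/3)$ a narrow periodic peak that makes the mean zero, and take $d$ mean-zero antiderivatives. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\zeta,1-\zeta]^d$. Define
$$V_k(\theta)=k^{-d}\,\partial_1\cdots\partial_d\big[\chi(\theta)\Phi(k\Sigma(\theta))\big].$$
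The hub at a node $v$ of depth $j$ is $\widetilde g_v=g_v+\alpha_jV_{k_j}$, where
$$\alpha_j=\begin{cases}1,&q<\kappa,\\ j^{-2-1/a}\,r_j^{\nu},&q\ge\kappa,\end{cases}\qquad k_j=\Big(\frac{j\alpha_j}{r_j}\Big)^{1/s}.$$

**Lemma 2.2 (Hubs Are Close to Their Nodes).** For large $J$, every hub is a probability density with values in $[\eta/6,C]$. If $v$ has depth $j$, then $\mathsf D(\widetilde g_v,g_v)\le0.01\,r_j$.

### 2.3 The Likelihood

Give the paths total probability $1-\eta$, split equally among the children at every node. Give the hubs of depth $j$ total probability $w_j=e^{-m_j/2}$, again split equally. For large $J$, the remaining probability $w_\circ=\eta-\sum_{j\ge J}w_j$ is at least $\eta/2$. Assign it to the single function $g_\circ$ that makes the average of all these densities equal to $1$.

Realize this distribution as the law of $g_x$ for $x$ uniform on $[0,1]$. Use mixed-radix expansions on $[0,1-\eta)$ for the paths, and disjoint intervals for the hubs and $g_\circ$. Define
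$$\pi\equiv1,\qquad f(x\mid\theta)=g_x(\theta). \tag{2.4}$$

**Lemma 2.3 (Regularity).** For large $J$, (2.4) defines a model in $\mathcal M(\beta,q)$ with $\eta/6\le f\le C$. Its predictive law is uniform on $[0,1]$ and its posteriors are the $g_x$.

## 3 Theoretical Analysis

### 3.1 Quantitative Properties of the MSW Distance

The exponent $a$ measures how many smooth posteriors the distance can distinguish.

**Proposition 3.1 (Covering).** Let $B\ge1$ and $0<\epsilon\le R$. The probability densities $g\ge1/B$ in a ball of radius $R$ of the Sobolev space $H^\beta(\Omega)$ can be split into at most $\exp\{C(R\sqrt B/\epsilon)^a\}$ Borel sets of $\mathsf D$-diameter at most $\epsilon$. The constant $C$ depends only on $d$ and $\beta$.

The exponent $s$ measures how much oscillation the distance can miss.

**Proposition 3.2 (Inversion).** Assume part 1 of Definition 1.1. Let $A\subseteq A_\epsilon$ have positive probability, and put $g_A=\mathbb E[g_X\mid X\in A]$. Then
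$$\mathrm{TV}(g_A,g^*)\le C_*\,\epsilon^{1/(1+s)}\big(1+\mathbb E[L(X)\mid X\in A]\big)^{s/(1+s)},$$
$$W_1(g_A,g^*)\le C_*\big(\epsilon+\epsilon^{1/s}\,\mathrm{TV}(g_A,g^*)^{1-1/s}\big),$$
where $C_*$ depends only on $d,p,\lambda$, the prior and $L(x^*)$.

### 3.2 Sharp Exponents for the ABI Posterior

**Theorem 3.3 (Upper Bounds).** For every model in $\mathcal M(\beta,q)$ and $P_X$-almost every $x^*$, as $\epsilon\downarrow0$,
$$\log\frac1{P_X(A_\epsilon)}=o(\epsilon^{-a}),\qquad W_1(g^{(\epsilon)},g^*)=O(\epsilon^{\nu_W}).$$
If $q\ge\kappa$, then also $\mathrm{TV}(g^{(\epsilon)},g^*)=o(\epsilon^\nu)$.

**Theorem 3.4 (Lower Bounds).** Fix $q>0$ and $\eta\in(0,1)$, and consider the model (2.4). There are a constant $C$ and a set of observations of probability $1-\eta$ such that, for each $x^*$ in this set and all $\epsilon<\epsilon_0(x^*)$,
$$\log\frac1{P_X(A_\epsilon)}\ge\frac{\epsilon^{-a}}{\log^C(1/\epsilon)},\qquad W_1(g^{(\epsilon)},g^*)\ge\frac{\epsilon^{\nu_W}}{\log^C(1/\epsilon)},$$
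$$\mathrm{TV}(g^{(\epsilon)},g^*)\ge\begin{cases}1-\eta,&q<\kappa,\\ \epsilon^\nu/\log^C(1/\epsilon),&q\ge\kappa.\end{cases}$$
In the same model, ABC with the rule $|X-x^*|\le\epsilon$ converges in total variation for almost every $x^*$.

The two theorems immediately give the threshold.

**Corollary 3.5 (Tail Threshold).** The oracle ABI posterior converges in total variation at almost every observation, for every model in $\mathcal M(\beta,q)$, if and only if $q\ge\kappa$.

For $\beta=1$, the threshold $\kappa$ takes the following values.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| $p=1$ | $1/2$ | $8/5$ | $3$ | $32/7$ | $25/4$ |
| $p=2$ | $1/2$ | $6/5$ | $2$ | $20/7$ | $15/4$ |

So for $C^1$ models, a sub-Gaussian maximal score guarantees convergence exactly when $d\le3$ if $p=2$, and exactly when $d\le2$ if $p<2$. For any fixed $\beta$ and $q$, the guarantee fails once $d$ is large.

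**Remark 3.1.** The example satisfies the hypotheses of Theorem 3.5 of Lu and Wong. Its lower bounds hold at every small tolerance, so no schedule of tolerances tending to zero avoids them.

**Remark 3.2.** Since $f\le C$ in the example, $P_\theta(A_\epsilon)\le CP_X(A_\epsilon)$ for every $\theta$. By a union bound, $N$ simulator calls at adaptively chosen parameters yield an acceptance with probability at most $CN\,P_X(A_\epsilon)$. Sequential proposals therefore cannot improve the cost exponent $a$. In particular, the oracle form of Lu and Wong's local positivity assumption, $P_\theta(A_\epsilon)\ge c\epsilon^\gamma$, fails here for every $\gamma$.

The dependence on $q$ comes from centering the acceptance region at the observation.

**Proposition 3.6 (Matching on Fixed Cells).** Assume part 1 of Definition 1.1 and $\mathbb EL(X)<\infty$. For each $\epsilon$, fix a countable Borel partition of the probability measures on $\Omega$ into cells of $\mathsf D$-diameter at most $\epsilon$. Accept $X$ when $g_X$ lies in the cell of $g^*$. For $x^*\sim P_X$, the resulting posterior has total-variation error $O_P(\epsilon^{1/(1+s)})$.

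This rule is calibrated in the sense of Fearnhead and Prangle (2012). Averaged over observations, the accepted data have law $P_X$, so hubs cannot be overrepresented.

## 4 Discussion

The threshold compares two small probabilities. A typical acceptance region can have probability about $\exp(-\epsilon^{-a})$. A posterior that is accepted but far away in total variation needs a score of order $\epsilon^{-1/s}$, which can have probability about $\exp(-\epsilon^{-q/s})$. The tree shows that one rare family of posteriors can take over nearly all acceptance regions at once when $q<as$.

These are worst-case results at finite smoothness. If the prior and likelihood are $C^\infty$ in the parameter, Theorem 3.3 applies with every $\beta$ and gives convergence in total variation for every $q>0$. We have not treated $p>2$, trimming, finitely many slices, or the error in learning the distance. Logarithmic gaps remain in the rates, although not in the threshold.

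## Appendix: Proofs and Technical Results

### A.1 Quantiles and Distribution Functions

**Lemma A.1.** Let $g,g'$ be probability densities on $\Omega$, and let $u=g'-g$.

1. We have $\|F_u\|_p\le C\|g\|_\infty^{1-1/p}SW_p(g,g')$.
2. If $u$ is supported in a fixed closed cube $\Omega'\subset(0,1)^d$ and $g\ge1/2$, then $SW_p(g,g')\le C_{\Omega'}\|F_u\|_p$.
3. In the setting of part 2, uniformly as $\|g-1\|_\infty+\|g'-1\|_\infty\to0$,
$$SW_p^p(g,g')=(1+o(1))\iint|F_u|^p\ell_\varphi^{1-p}\,dt\,d\sigma .$$

*Proof.* Fix $\varphi$. Let $G,H$ be the distribution functions of the projections of $g,g'$, and let $\mathcal R$ be the region between their graphs. Integrating along vertical and horizontal sections gives
$$\int|G-H|^p\,dt=p\iint_{\mathcal R}|y-G(t)|^{p-1}\,dt\,dy,\qquad W_p^p=p\iint_{\mathcal R}|G^{-1}(y)-t|^{p-1}\,dt\,dy .$$
The ratio $|y-G(t)|/|G^{-1}(y)-t|$ is the average of $G'$ between $t$ and $G^{-1}(y)$. Since $G'\le\|g\|_\infty\ell_\varphi$, part 1 follows.

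Let $I_\varphi$ be the projection of $\Omega'$. In part 2, $G=H$ outside $I_\varphi$, so $t$ and $G^{-1}(y)$ both lie in $I_\varphi$ for almost every $(t,y)\in\mathcal R$. On a fixed-width neighborhood of $I_\varphi$ we have $c\le\ell_\varphi\le C$, uniformly in $\varphi$. The average of $G'$ is therefore at least $c/2$, which proves part 2.

These bounds and log-concavity make $\log\ell_\varphi$ uniformly Lipschitz on $I_\varphi$. Also $|G^{-1}(y)-t|\le C\|u\|_\infty$ on $\mathcal R$. In part 3 the average of $G'$ is thus $(1+o(1))\ell_\varphi(t)$. ∎

### A.2 Proofs of the Lemmas from Section 2

#### A.2.1 Proof of Lemma 2.1

Put $\delta_j=j^{-2}h_j^{d/a}$, and note that $d/a=\beta+(d+1)/2$. For mean-zero functions supported in $[\frac14,\frac34]^d$ we have $\|u\|_\circ\asymp\|F_u\|_p\le C\|F_u\|_2$. Until $\rho$ is chosen, constants do not depend on it.

**One layer.** The Fourier transform of $F_u(\varphi,\cdot)$ at $y\in\mathbb R$ is $\widehat u(y\varphi)/(\mathrm iy)$. Hence
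$$\|F_u\|_2^2=c_d\int_{\mathbb R^d}|\widehat u(y)|^2|y|^{-d-1}\,dy .$$
Let $u=\sum_z\xi_zb((\cdot-z)/h)$, and let $u_0$ be the same sum with $b_0$ in place of $b$. Then $|\widehat u(y)|\le(h|y|)^d|\widehat u_0(y)|$. Splitting the integral at $|y|=1/h$ gives
$$\|F_u\|_2^2\le Ch^{d+1}(\|u_0\|_2^2+\|u\|_2^2)\le Ch^{2d+1}\sum_z\xi_z^2 .$$
Consequently, for arbitrary real coefficients,
$$\|U_j\|_\circ\le C\delta_jh_j^{d/2}\Big(\sum_z\xi_{j,z}^2\Big)^{1/2}. \tag{A.1}$$
For coefficients in $[-1,1]$, this gives $\|U_j\|_\circ\le C\delta_j$.

**Size of $r_j$.** Let $T_j=\sum_{i\ge j}U_i$ and $S=F_{T_j}(\varphi,t)$. A hyperplane meets at most $Ch_i^{1-d}$ cubes of layer $i$. Only these cubes contribute to $S$, each by at most $Ci^{-2}h_i^{\beta+d}$. Thus $\mathbb ES^2\le C\sum_{i\ge j}\delta_i^2$ at every $(\varphi,t)$.

By scaling, a single bump $b((\cdot-z)/h)$ has $\|F\|_2^2=ch^{2d+1}$ with $c>0$. Therefore $\iint\mathbb ES^2\,dt\,d\sigma\ge c\sum_{i\ge j}\delta_i^2$. Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, Hölder's inequality gives $\mathbb E|S|^p\ge c(\mathbb ES^2)^{p/2}$. As $p\le2$, these three facts and (A.1) yield
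$$c\Big(\sum_{i\ge j}\delta_i^2\Big)^{1/2}\le r_j\le C\sum_{i\ge j}\delta_i .$$
Jensen's and Minkowski's inequalities give $0\le r_j-r_{j+1}\le C\delta_j$. Finally, $\delta_j^{-2}\sum_{i\ge j}\delta_i^2\to(1-\rho^{2d/a})^{-1}$. Fixing $\rho$ close enough to one proves (2.1).

**Two independent branches.** Let $S'$ be an independent copy of $S$. Symmetry and convexity give $\mathbb E|S-S'|^p\ge\mathbb E\max(|S|,|S'|)^p$. The law of $S$ is symmetric and log-concave, so the quantile function $Q$ of $|S|$ is convex with $Q(0)=0$. Hence $Q(y)^p/y$ is nondecreasing. Chebyshev's association inequality under the law $2y\,dy$ gives
$$\mathbb E\max(|S|,|S'|)^p=\int_0^1y\,\frac{Q(y)^p}y\,2y\,dy\ge\frac43\int_0^1Q(y)^p\,dy=\frac43\,\mathbb E|S|^p .$$
Integrating over $(\varphi,t)$, an independent copy $T_j'$ of $T_j$ satisfies
$$(\mathbb E\|T_j-T_j'\|_\circ^p)^{1/p}\ge(4/3)^{1/2}r_j>1.15\,r_j .$$

**All branches at once.** Choose an integer $K$ such that, for all large $j$, the layers $i\ge j+K$ contribute at most $r_j/1000$ to $\|T_j\|_\circ$ in every realization. Let $Y$ be the norm of $T_j$, or of $T_j-T_j'$, with those layers removed. By (A.1), $Y$ is a convex function of the coefficients with Lipschitz constant $\Lambda\le Cr_jh_j^{d/2}$.

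Talagrand's (1995) inequality states that a convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$. In particular, the median of $Y$ is within $C\Lambda$ of $(\mathbb EY^p)^{1/p}$. For large $j$, therefore,
$$\mathbb P\big(|Y-(\mathbb EY^p)^{1/p}|>r_j/1000\big)\le4\exp(-ch_j^{-d}).$$
Apply this to every segment from depth $j$ to depth $j+K$, and to every pair of such segments that separate at depth $j$. There are at most $2M_{j+K}^2\le\exp(Cm_j)$ cases, and $m_j=o(h_j^{-d})$. For large $J$, the failure probabilities sum over $j\ge J$ to less than one.

Some realization thus has $\|g_\omega-g_v\|_\circ\le1.01r_j$ in all cases of (2.2), and $\|g_\omega-g_{\omega'}\|_\circ\ge1.14r_j$ in all cases of (2.3). If $d\ge2$, all these densities have uniform one-dimensional marginals, because $b$ integrates to zero in each variable. So $\mathsf D=\lambda'SW_p$ between them, and this also holds when $d=1$. Part 3 of Lemma A.1 completes the proof for large $J$. ∎

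#### A.2.2 Proof of Lemma 2.2

The product rule gives $V_k=\chi\,\Phi^{(d)}(k\Sigma)+O(1/k)$ uniformly, and $V_k$ integrates to zero in each variable. We have $k_j\to\infty$, $\alpha_j\le1$ and $\|g_v-1\|_\infty\le C/J$. This proves the first claim. It also shows that $\mathsf D(\widetilde g_v,g_v)=\lambda'SW_p(\widetilde g_v,g_v)$.

The function $V_k$ is a finite sum of terms $k^{-i}\chi_i(\theta)\Phi_i(k\Sigma(\theta))$, where $i\ge0$, $\chi_i\in C_c^\infty$, and $\Phi_i$ is smooth and periodic with mean zero. Integrate one term over $\{\varphi\cdot\theta\le t\}$. Let $n_\varphi$ be the projection of $(1,\dots,1)$ onto $\varphi^\perp$.

If $n_\varphi\ne0$, each integration by parts along $n_\varphi$ gains a factor $(k|n_\varphi|)^{-1}$ and produces no boundary term. A final integration by parts along $e_1$ gains $k^{-1}$, in the boundary term as well. Using either zero or $d$ integrations of the first kind gives
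$$|F_{V_k}(\varphi,t)|\le Ck^{-1}\min\{1,(k|n_\varphi|)^{-d}\}.$$
The function $F_{V_k}$ vanishes for $|t|>\sqrt d$, and $\sigma(|n_\varphi|\le y)\le Cy^{d-1}$. Hence $\|F_{V_k}\|_p^p\le Ck^{-p-(d-1)}=Ck^{-ps}$. By part 2 of Lemma A.1,
$$\mathsf D(\widetilde g_v,g_v)\le C\alpha_jk_j^{-s}=Cr_j/j,$$
which is at most $0.01r_j$ for large $J$. ∎

#### A.2.3 Proof of Lemma 2.3

By (2.1),
$$m_j\asymp j^{-2a-1}r_j^{-a}. \tag{A.2}$$
Thus $w_j$ decays doubly exponentially, whereas $\|V_{k_j}\|_{C^\beta}\le Ck_j^\beta$ grows at most exponentially. It follows that
$$\|g_\circ-1\|_{C^\beta}\le\frac C\eta\Big(\frac1J+\sum_{j\ge J}w_jk_j^\beta\Big)\longrightarrow0\quad\text{as }J\to\infty .$$
So for large $J$, every $g_x$ is a $C^\beta$ density with values in $[\eta/6,C]$. The identities $\int g_x(\theta)\,dx=1$ and $\int g_x(\theta)\,d\theta=1$ show that (2.4) is a model with the stated predictive law and posteriors.

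The maximal score is bounded on the paths and on $g_\circ$. On hubs of depth $j$ it is at most $C(1+\alpha_jk_j)$, and
$$(\alpha_jk_j)^q=\big(j\alpha_j^{1+s}/r_j\big)^{q/s}.$$
If $q<\kappa$, this equals $(j/r_j)^{q/s}$ with $q/s<a$. If $q\ge\kappa$, then $\nu(1+s)-1=-as/q$, and it is at most $j^{-3a-2}r_j^{-a}$. In both cases it is $o(m_j)$ by (A.2). Hence
$$\mathbb E\exp(L(X)^q)\le C+\sum_j\exp(-m_j/2+o(m_j))<\infty .\qquad∎$$

### A.3 Proofs of the Results from Section 3.1

#### A.3.1 Proof of Proposition 3.1

Peyre (2018) proves that $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$. On the line this reads $W_2^2\le4\int(G-H)^2/G'$, where $G,H$ are the distribution functions. Let
$$\bar\sigma=(1-\lambda)\sigma+\frac\lambda d\sum_l\delta_{e_l},\qquad Tu=F_u/\sqrt{\ell_\varphi}\in L^2(\bar\sigma\otimes dt),$$
with $t$ restricted to $\{\ell_\varphi>0\}$. For densities $g,g'\ge1/B$, Jensen's inequality gives
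$$\mathsf D(g,g')\le\Big(\int W_2^2(\varphi_\#g,\varphi_\#g')\,d\bar\sigma\Big)^{1/2}\le2\sqrt B\,\|T(g-g')\| . \tag{A.3}$$

Divide $\Omega$ into $n^d$ equal cubes $Q$, and let $E_n$ be averaging over these cubes. Let $G_Q$ be the distribution function of $\varphi\cdot\theta$ for $\theta$ uniform on $Q$. Its density is unimodal and supported on an interval of length at most $\sqrt d/n$. Integrating on the side of $t$ away from the mode gives $\min(G_Q,1-G_Q)\le(\sqrt d/n)G_Q'$ almost everywhere. Hence
$$\big\|(I-E_n)\mathbf 1_{\{\varphi\cdot\theta\le t\}}\big\|_{L^2(\Omega)}^2=\sum_Q|Q|\,G_Q(t)(1-G_Q(t))\le\frac{\sqrt d}n\,\ell_\varphi(t).$$
Dividing by $\ell_\varphi$ and integrating shows that $T(I-E_n)$ has squared Hilbert–Schmidt norm at most $d/n$. The operator $TE_n$ has rank at most $n^d$. So the $N$th singular value of $T$ on mean-zero $L^2(\Omega)$ is at most $CN^{-1/2-1/(2d)}$.

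The $N$th singular value of the embedding $H^\beta(\Omega)\to L^2(\Omega)$ is at most $CN^{-\beta/d}$ (Birman and Solomyak, 1967). The composition therefore has singular values at most $CN^{-1/a}$. Carl's (1981) inequality states that such a bound implies that the image of the unit ball is covered by $2^{N-1}$ balls of radius $C'N^{-1/a}$, for every $N$. Apply this to the differences between the given densities and a fixed one of them, and use (A.3). ∎

#### A.3.2 Proof of Proposition 3.2

Let $u=g_A-g^*$. The density $g^*$ is bounded in terms of the prior and $L(x^*)$. Part 1 of Lemma A.1 and convexity of the norm give $\|F_u\|_p\le C_*\epsilon$.

Let $P_\tau=e^{\tau\Delta}$ be the heat semigroup on $\mathbb R^d$, and put $\Omega^+=[-1,2]^d$. We claim that
$$\|\nabla^iP_\tau u\|_{L^1(\Omega^+)}\le C\tau^{-(s+i)/2}\|F_u\|_p,\qquad i\in\{0,1\},\quad\tau>0. \tag{A.4}$$
For a multi-index $\iota$ of order $i$, Fourier inversion in polar coordinates gives $\partial^\iota P_\tau u=\mathcal BF_u$, where
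$$\mathcal BF(\theta)=\int\big(k_\varphi*F(\varphi,\cdot)\big)(\varphi\cdot\theta)\,d\sigma,\qquad\widehat k_\varphi(y)=c_d\,\varphi^\iota(\mathrm iy)^{1+i}|y|^{d-1}e^{-\tau y^2}.$$
At $\tau=1$ the multiplier lies in $H^1(\mathbb R)$, so $k_\varphi$ is integrable. By scaling, $\mathcal B:L^1\to L^1(\Omega^+)$ has norm at most $C\tau^{-(d+i)/2}$.

For $\psi\in L^2(\Omega^+)$ we have $\iint|\widehat\psi(y\varphi)|^2|y|^{d-1}\,dy\,d\sigma=c\|\psi\|_2^2$. Plancherel's theorem and Cauchy–Schwarz then give
$$\Big|\int\psi\,\mathcal BF\Big|\le C\sup_{\varphi,y}\frac{|\widehat k_\varphi(y)|}{|y|^{(d-1)/2}}\,\|\psi\|_2\|F\|_2\le C\tau^{-((d+1)/2+i)/2}\|\psi\|_2\|F\|_2 .$$
The exponent $s$ is affine in $1/p$, and equals $d$ at $p=1$ and $(d+1)/2$ at $p=2$. Riesz–Thorin interpolation proves (A.4).

**Total variation.** We have $\|\nabla g_x\|_{L^1(\Omega)}\le L(x)+\|\nabla\log\pi\|_\infty$. The integral of $g_x$ over $\partial\Omega$ is at most $C(1+\|\nabla g_x\|_{L^1(\Omega)})$. The zero extension of $g_x$ thus has variation at most $C(1+L(x))$, and so $\|g_x-P_\tau g_x\|_1\le C\sqrt\tau\,(1+L(x))$. Averaging over $A$ and using (A.4),
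$$\|u\|_1\le C_*\Big(\tau^{-s/2}\epsilon+\sqrt\tau\,\big(1+\mathbb E[L(X)\mid X\in A]\big)\Big).$$
Optimizing over $\tau$ proves the first bound.

**Wasserstein distance.** If $d=1$, then $W_1(g_A,g^*)=\|F_u\|_1\le C_*\epsilon$. Suppose $d\ge2$, so that $s>1$. After subtracting a constant, a $1$-Lipschitz function on $\Omega$ extends to a function $\psi$ supported in $\Omega^+$ with $\|\psi\|_\infty+\|\nabla\psi\|_\infty\le C$. The heat equation gives
$$\int\psi u=\int\psi\,P_1u+\int_0^1\!\!\int\nabla\psi\cdot\nabla P_\tau u\,d\theta\,d\tau .$$
By (A.4) and $\|\nabla P_\tau u\|_1\le C\tau^{-1/2}\|u\|_1$, this is at most
$$C_*\epsilon+C_*\int_0^\infty\min\{\tau^{-(s+1)/2}\epsilon,\ \tau^{-1/2}\|u\|_1\}\,d\tau\le C_*\big(\epsilon+\epsilon^{1/s}\|u\|_1^{1-1/s}\big).$$
Kantorovich duality finishes the proof. ∎

### A.4 Proofs of the Results from Section 3.2

#### A.4.1 Proof of Theorem 3.3

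Fix $B\ge1$ and a ball of radius $R$ in $H^\beta(\Omega)$. Let $E$ be the set of $x$ for which $g_x$ lies in this ball and $g_x\ge1/B$. For $\epsilon\le R$, Proposition 3.1 splits $E$ into at most $N_\epsilon=\exp\{C(R\sqrt B/\epsilon)^a\}$ pieces. The piece containing $x^*$ is a subset of $A_\epsilon$.

The pieces of probability below $\epsilon/N_\epsilon$ have total probability at most $\epsilon$. Apply the Borel–Cantelli lemma along $\epsilon=2^{-n}$, and use monotonicity in between. For almost every $x^*\in E$,
$$\limsup_{\epsilon\downarrow0}\ \epsilon^a\log\frac1{P_X(A_\epsilon)}\le C(R\sqrt B)^a .$$
For each $R$, countably many balls of radius $R$ cover $H^\beta(\Omega)$. Let $R\downarrow0$ along a sequence, and then take the union over integers $B$. This proves that $\log(1/P_X(A_\epsilon))=o(\epsilon^{-a})$ almost surely.

Let $Z=\mathbb E\exp(cL(X)^q)$ and $t_0=\{(2/c)\log(Z/P_X(A_\epsilon))\}^{1/q}$. For $t\ge t_0$, Markov's inequality gives
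$$\mathbb P(L(X)>t\mid X\in A_\epsilon)\le Ze^{-ct^q}/P_X(A_\epsilon)\le e^{-ct^q/2}.$$
Hence $\mathbb E[L(X)\mid X\in A_\epsilon]\le t_0+C=o(\epsilon^{-a/q})$. If $q\ge\kappa$, Proposition 3.2 yields
$$\mathrm{TV}(g^{(\epsilon)},g^*)=o\big(\epsilon^{(1-as/q)/(1+s)}\big)=o(\epsilon^\nu).$$
If $q<\kappa$, then $\nu=0$ and $\mathrm{TV}\le1$. In either case, the second bound of Proposition 3.2 gives $W_1=O(\epsilon^{\nu_W})$. ∎

#### A.4.2 Proof of Theorem 3.4

Let $x^*$ correspond to a path $\omega$ with $g_\omega\ne g_\circ$. By (2.3), this excludes at most one path, so these observations have probability $1-\eta$. Take $\epsilon$ small enough that $g_\circ$ is rejected. Let $j$ be the least index with $1.03r_j\le\epsilon$. By (2.1),
$$1.03\,r_j\le\epsilon<1.05\,r_j,\qquad j\asymp\log(1/\epsilon).$$

**Which posteriors are accepted.** By (2.2) and Lemma 2.2, the hub of depth $j$ on $\omega$ is accepted. Thus
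$$P_X(A_\epsilon)\ge e^{-m_j/2}/M_j. \tag{A.5}$$
By (2.3), every accepted path agrees with $\omega$ to depth $j+1$. Accepted paths therefore have total probability at most $e^{-m_j}/M_j$.

Consider an accepted hub at a node $v$ of depth $i$. Let $l\le i$ be the depth of the last ancestor of $v$, possibly $v$ itself, that lies on $\omega$. Choose a path $\omega'$ through $v$ whose last common node with $\omega$ has depth $l$. Then
$$\epsilon\ge\mathsf D(g_\omega,g_{\omega'})-\mathsf D(g_{\omega'},\widetilde g_v)\ge1.13\,r_l-1.03\,r_i\ge0.1\,r_l .$$
So $r_l\le11r_j$, and hence $l\ge j-K_0$. Every accepted posterior thus descends from the node of depth $j-K_0$ on $\omega$. It follows that
$$P_X(A_\epsilon)\le1/M_{j-K_0}\le\exp(-m_{j-K_0-1}).$$
Together with (A.2), this proves the bound on the acceptance probability.

**Which posteriors dominate.** For large $j$, we have $M_j/M_{j-K_0}\le(2e^{m_j})^{K_0}$ and $m_{j+K_1}\ge(2K_0+2)m_j$. The accepted hubs deeper than $j+K_1$ therefore have total probability at most
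$$\frac1{M_{j-K_0}}\sum_{i>j+K_1}w_i\le\frac{Ce^{-m_j}}{M_j}.$$
Compare this and the bound on accepted paths with (A.5). Given acceptance, $g_X$ is a hub with depth in $I=\{j-K_0,\dots,j+K_1\}$, except with probability at most $Ce^{-m_j/2}=o(\alpha_j)$.

**A region where the ABI posterior is too small.** For $y>0$, let
$$S_y=\big\{\theta\in[y,1-y]^d:\ \operatorname{dist}(k_i\Sigma(\theta),\mathbb Z)\ge y\text{ for all }i\in I\big\}.$$
For $k\ge1$, integration in $\theta_1$ shows that $\{\theta\in\Omega:\operatorname{dist}(k\Sigma(\theta),\mathbb Z)<y\}$ has volume at most $4y$. Hence
$$|S_\zeta|\ge|S_{2\zeta}|\ge1-4d\zeta-8\zeta|I|\ge1-\eta/3 .$$
On $S_\zeta$ we have $V_{k_i}=-(1-\eta/3)$ for every $i\in I$.

An accepted hub's node $v$ agrees with $\omega$ to depth $j-K_0$, so $\|g_v-g_\omega\|_\infty\le Ch_j^\beta$. This is $o(\alpha_j)$, because $h_j^\beta\asymp(j^2r_j)^{a\beta/d}$ and
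$$\nu<\frac1{1+s}\le\frac\beta{\beta+(d+1)/2}=\frac{a\beta}d .$$
Put $\bar\alpha=\min_{i\in I}\alpha_i$, so that $\bar\alpha\asymp\alpha_j$. All posteriors in the model are uniformly bounded. Averaging over the accepted ones gives
$$g^*-g^{(\epsilon)}\ge(1-\eta/3-o(1))\,\bar\alpha\quad\text{uniformly on }S_\zeta. \tag{A.6}$$

**The two errors.** Integrating (A.6) over $S_\zeta$ gives
$$\mathrm{TV}(g^{(\epsilon)},g^*)\ge\big((1-\eta/3)^2-o(1)\big)\bar\alpha\ge(1-\eta)\bar\alpha .$$
This is the stated bound in both cases, by the definition of $\alpha_j$.

The function $\psi=\operatorname{dist}(\cdot,\mathbb R^d\setminus S_\zeta)$ is nonnegative, $1$-Lipschitz and zero outside $S_\zeta$. On $S_{2\zeta}$ it is at least $\zeta/(\sqrt d\max_{i\in I}k_i)\ge c/k_j$. Testing (A.6) against $\psi$ gives
$$W_1(g^{(\epsilon)},g^*)\ge c\,\frac{\alpha_j}{k_j}=c\,\alpha_j^{1-1/s}\Big(\frac{r_j}j\Big)^{1/s}\ge\frac{\epsilon^{\nu_W}}{\log^C(1/\epsilon)} .$$

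**Ordinary ABC.** The map $x\mapsto g_x$ is Bochner integrable from $[0,1]$ to $L^1(\Omega)$. By the Lebesgue differentiation theorem for such maps, its average over $[x^*-\epsilon,x^*+\epsilon]$ tends to $g^*$ in $L^1$ for almost every $x^*$. Since $P_X$ is uniform, this average is the ordinary ABC posterior. ∎

#### A.4.3 Proof of Proposition 3.6

Let $A(x^*)$ be the set of $x$ for which $g_x$ lies in the cell of $g^*$. It is contained in $A_\epsilon$ and almost surely has positive probability. These sets partition the data space, so the tower property gives
$$\int\mathbb E[L(X)\mid X\in A(x^*)]\,P_X(dx^*)=\mathbb EL(X).$$
By Markov's inequality, the conditional mean is $O_P(1)$ uniformly in $\epsilon$. The constant $C_*$ in Proposition 3.2 is finite and does not depend on $\epsilon$, so that proposition gives the result. ∎
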